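# A short proof of the error bounds for the regression-based conditional independence test

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional independence test; Hilbert-Schmidt independence criterion; Permutation test; Wild bootstrap

**Abstract.** We give a short, self-contained proof of the Type I and Type II error bounds of Ren et al. for the regression-based conditional independence test (RCIT). Both bounds are read off from moments of the resampling $p$-value, and one argument covers permutation and wild bootstrap thresholds. A leave-one-out identity handles the regression stage, and the only limit theorems needed are the law of large numbers and the classical central limit theorem. The proof also improves the Type II error from $\mathcal O(m^{-1/2})$ to $\mathcal O(m^{-1})$ and never uses the eigenvalue decay assumption.

## 1. Introduction

Conditional independence (CI) tests decide which edges survive in constraint-based causal discovery, so their error rates matter for the whole procedure. Under additive noise models, one may test $X\perp\!\!\!\perp Y\mid Z$ by regressing $X$ and $Y$ on $Z$ and applying the Hilbert-Schmidt independence criterion (HSIC) to the residuals. The difficulty is that fitted residuals can be dependent even when the true ones are not.

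The main theorem of Ren et al. [18, Theorem 6] addresses this difficulty. If the regression sample is large enough relative to the test sample size $m$, then the Type I error is at most $\alpha+o(1)$ and the Type II error is $\mathcal O(m^{-1/2})$. Its proof uses Sobolev-norm learning rates, a comparison of U- and V-statistics, McDiarmid's inequality and the Berry–Esseen theorem for U-statistics. It also takes two facts as given: that the thresholds are valid for the true residuals [18, Eq. (34)], and that an $o(1)$ shift of the statistic changes the rejection probability by $o(1)$ [18, Eq. (167)]. In this work, we prove the theorem without any of these inputs.

**Contributions.**

- We obtain the Type I bound from one use of the classical central limit theorem. Given the first residual sample and the resampling randomness, the statistic and all its resampled copies are built from a single sum of independent vectors.
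- We obtain a stronger Type II bound from Markov's inequality.
- We show that the sample size condition of [18] calls for only a crude regression bound, which we prove in a few lines.
- As a by-product, we shorten the proof of the uniform bound for the kernel learning criterion [18, Theorem 1].

**Outline.** Sec. 2 discusses earlier work and Sec. 3 fixes notation. Sec. 4 states four lemmas and the main theorem. Sec. 5 treats kernel learning, and Sec. 6 concludes. *Appendices* A–C contain the entire proof of the main theorem. *Appendices* D and E contain supplements.

## 2. Related work

We know of no proof of the theorem other than that of [18]. The closest analysis is by Pogodin et al. [16], who combine the learning rates of [5,11] with wild bootstrap theory [2] for a different CI statistic. Mooij et al. [14] prove consistency of HSIC on fitted residuals, and [13,20] study randomization tests on residuals. Diz-Castro et al. [4] write HSIC as a squared norm, as we do, and apply Hilbert-space central limit and bootstrap theorems.

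Studying a statistic jointly with its resampled copies goes back to Hoeffding [9]; see [1] for a general formulation. Related normal limits appear in [3] for permuted correlations and in [8] for sign-flipped scores. Bounding the Type II error through moments of the permuted statistic follows Rindt et al. [19] and Kim et al. [10].

The leave-one-out identity for ridge regression is classical [6], and its use with exchangeability to bound the risk follows [15,22]. Our contribution is to arrange these ideas so that they prove the whole theorem, for both resampling schemes at once.

## 3. Preliminaries

### 3.1. Conditional independence test

Let $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$. Put $\mu_X(z)=\mathbb E[X\mid Z=z]$ and $R_X=X-\mu_X(Z)$, and define $\mu_Y,R_Y$ likewise. We test $\mathcal H_0:X\perp\!\!\!\perp Y\mid Z$ against its negation $\mathcal H_1$ at level $\alpha\in(0,1)$. We adopt the model of [18, Eqs. (2) and (28)], in which the kernels $k,l$ are characteristic and
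$$
\mathcal H_0\iff R_X\perp\!\!\!\perp R_Y\iff \mathrm{HSIC}(R_X,R_Y)=0 .
$$
As usual for additive noise, neither residual is almost surely constant. This is implicit in [18], and the Type I bound is false without it (*Appendix* D).

### 3.2. Hilbert-Schmidt independence criterion

Let $\phi,\psi$ be the feature maps of $k,l$. Then [7]
$$
\mathrm{HSIC}(R_X,R_Y)=\|\Theta\|^2,\qquad 
\Theta=\mathbb E\big[(\phi(R_X)-\mathbb E\phi(R_X))\otimes(\psi(R_Y)-\mathbb E\psi(R_Y))\big].
$$
For $m\ge2$ pairs with Gram matrices $\mathbf K,\mathbf L$, put $\mathbf H=\mathbf I-\frac1m\mathbf 1\mathbf 1^T$, $\mathbf K_c=\mathbf{HKH}$ and $\mathbf L_c=\mathbf{HLH}$. The biased estimate is $\mathrm{HSIC}_b=m^{-2}\,\mathrm{Tr}(\mathbf K_c\mathbf L_c)$.

### 3.3. Central limit theorem

We use Lindeberg's theorem in the following form. *Consider sums of independent centered vectors in $\mathbb R^d$, with $d$ fixed. If the summands of the $m$-th sum are bounded by $c_m\to0$ and its covariance tends to $\Lambda$, then the sums converge in distribution to $\mathcal N(0,\Lambda)$.*

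The conclusion persists if the hypotheses hold conditionally, with both limits in probability. To see this, pass to almost surely convergent subsequences and apply dominated convergence to the conditional characteristic functions.

## 4. Regression-based conditional independence test

### 4.1. Framework of RCIT

1. **Regression stage.** Let $\kappa$ be a bounded kernel for $Z$, scaled so that $\kappa\le1$, with reproducing kernel Hilbert space $\mathcal K$. From $n$ i.i.d. observations, each coordinate of $\mu_X$ and $\mu_Y$ is fitted by minimizing $\sum_i(x_i-g(z_i))^2+n\lambda\|g\|_{\mathcal K}^2$, where $x_i$ is the corresponding response. We take $\lambda\asymp n^{-1/(\ell+p)}$, with $\ell,p$ as below. This is the estimator of [5,11] invoked in [18, Theorem 5].

2. **Residual independence testing stage.** On $m$ new i.i.d. observations, let $r_{x;i},r_{y;i}$ be the true residuals and $\hat r_{x;i},\hat r_{y;i}$ the fitted ones. Form $\mathbf K_c,\mathbf L_c$ from the fitted residuals. As in [18], $k$ and $l$ are learned beforehand and are held fixed.

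A *draw* is a pair $(\pi,\varepsilon)$, independent of the data, of one of two kinds:

- *Permutation:* $\pi$ is a uniform permutation of $\{1,\dots,m\}$ and all $\varepsilon_i=1$.
- *Wild bootstrap:* $\pi$ is the identity and the $\varepsilon_i$ are i.i.d. from a fixed law with mean 0 and variance 1.

Let $(\pi_j,\varepsilon_j)_{j\ge1}$ be independent draws of the chosen kind, and let $(\pi_0,\varepsilon_0)=(\mathrm{id},\mathbf 1)$. Define
$$
T_j=\frac1m\sum_{i,i'}\varepsilon_{ji}\varepsilon_{ji'}(\mathbf K_c)_{\pi_j(i)\pi_j(i')}(\mathbf L_c)_{ii'} .
$$
Thus $T_0=m\,\mathrm{HSIC}_b$ is the test statistic, and the test rejects when $T_0>\breve r$. The *exact* threshold $\breve r$ is the $(1-\alpha)$-quantile of $T_1$ given the data. The *Monte Carlo* threshold is the $s$-th largest of $T_1,\dots,T_B$, where $s=\lfloor\alpha(B+1)\rfloor\ge1$ and $B$ may depend on $m$.

### 4.2. Theoretical analysis

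We keep the numbering of the assumptions in [18].

- **(iv) Boundedness.** True and fitted residuals have norm at most $M$.
- **(v) Eigenvalue decay.** The integral operator of $\kappa$ has eigenvalues $\mathcal O(i^{-1/p})$, where $p\in(0,1]$.
- **(vi) Source condition.** The coordinates of $\mu_X,\mu_Y$ lie in the interpolation space $[\mathcal K]^\ell$, where $\ell\in(1,2]$.
- **(vii) Lipschitz kernels.** On the ball of radius $M$, both $k$ and $l$ are $C_0$-Lipschitz in each argument.

We do not use (v). From (vi) we use only that each coordinate agrees almost surely with an element of $\mathcal K$. By (iv) and (vii), the kernels are bounded on the ball and the feature spaces may be taken separable. Rescaling does not affect the test, so we assume $k,l\le1$. The letter $C$ denotes constants depending only on $C_0$.

#### 4.2.1. Results for the regression stage

**Lemma 1** (Regression error). *Let $f\in\mathcal K$ be a coordinate of $\mu_X$ or $\mu_Y$, let $\hat f$ be its fit, and let $Z$ be a new observation. If $n\lambda\ge2$, then*
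$$
\mathbb E\big(\hat f(Z)-f(Z)\big)^2\le4\Big(\lambda\|f\|_{\mathcal K}^2+\frac{M^2}{n\lambda}\Big).
$$

#### 4.2.2. Results for the testing stage

In Lemmas 2–4 we condition on the regression sample. The fitted functions are then deterministic, and they enter the bounds only through
$$
e=\int\big(\|\hat\mu_X-\mu_X\|+\|\hat\mu_Y-\mu_Y\|\big)\,d\mathbb P_Z .
$$
Define the centered features
$$
a_i=\phi(r_{x;i})-\mathbb E\phi(R_X),\qquad \hat a_i=\phi(\hat r_{x;i})-\frac1m\sum_{i'}\phi(\hat r_{x;i'}),
$$
and define $b_i,\hat b_i$ in the same way from $\psi$ and the $Y$-residuals. All have norm at most 2. Put
$$
S_j=\frac1{\sqrt m}\sum_i\varepsilon_{ji}\,a_{\pi_j(i)}\otimes b_i,\qquad
\hat S_j=\frac1{\sqrt m}\sum_i\varepsilon_{ji}\,\hat a_{\pi_j(i)}\otimes\hat b_i .
$$
Since $\mathbf K_c,\mathbf L_c$ are the Gram matrices of $(\hat a_i),(\hat b_i)$, we have $T_j=\|\hat S_j\|^2$.

**Lemma 2** (Approximation). *For every $j\ge0$, $\ \mathbb E\|\hat S_j-S_j\|^2\le C(me+1/m)$.*

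**Lemma 3** (Resampled mean). *For any data, $\ \mathbb E[T_1\mid\mathrm{data}]\le4$.*

**Lemma 4** (Joint null limit). *Suppose that $\mathcal H_0$ holds and $me\to0$. For every fixed $q$, the vector $(T_0,\dots,T_q)$ converges in distribution to $q+1$ i.i.d. variables whose law has no atoms.*

These lemmas give [18, Theorem 6], in whose statement $\ell$ is written $\beta$.

**Theorem 1** (Type I and II error bounds for RCIT). *Assume (iv)–(vii) and $n/m^{2(\ell+p)/(\ell-1)}\to\infty$. Let $\breve r$ be the exact or Monte Carlo threshold of either resampling scheme. With probability tending to one over the regression sample, the error probabilities given that sample satisfy*
$$
\mathbb P_{\mathcal H_0}(T_0>\breve r)\le\alpha+o(1),\qquad
\mathbb P_{\mathcal H_1}(T_0\le\breve r)\le\frac{C}{\alpha\,m\,\mathrm{HSIC}(R_X,R_Y)},
$$
*where the $o(1)$ term is deterministic. In particular, the Type II error is $\mathcal O(m^{-1/2})$.*

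The proof is in *Appendix* C.

**Analysis.** Both bounds concern the $p$-value $\hat p=\mathbb P(T_1\ge T_0\mid\mathrm{data})$.

- Under $\mathcal H_0$, the moment $\mathbb E\hat p^{\,q}$ is the probability that $T_0$ is the smallest of $T_0,\dots,T_q$. It tends to $1/(q+1)$, so $\hat p$ is asymptotically uniform.
- Under $\mathcal H_1$, $T_0$ has order $m$ while $T_1$ has bounded mean, so $\mathbb E\hat p=\mathcal O(1/m)$.

**Remark.** The testing stage needs only $me\to0$. Any other regression guarantee implying this, such as [18, Eq. (29)], therefore gives the same bounds on the event where it holds. With $\lambda=n^{-1/2}$, Lemma 1 shows that $n/m^4\to\infty$ already suffices, whereas $2(\ell+p)/(\ell-1)$ always exceeds 4. *Appendix* D allows the learned kernels to vary with $m$.

## 5. Learning kernels for independence test

Lemma 3 also shortens the analysis of the criterion by which [18] learns the kernels. This section is not needed for Theorem 1. Consider $n\ge2$ i.i.d. pairs and kernels $k_{\omega_0},l_{\omega_1}$ satisfying the following assumptions.

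- **(i)** The kernels are bounded by $\nu$.
- **(ii)** The parameters lie in balls of radii $R_0,R_1$ in normed spaces of dimensions $D_0,D_1$.
- **(iii)** The kernel values are Lipschitz in the parameters, with constants $L_k,L_l$.

Let $h_{1234}$ be the symmetrization of $k_{12}l_{12}+k_{12}l_{34}-2k_{12}l_{13}$, where subscripts index independent pairs. Put
$$
\xi=\mathbb E\,h_{1234}=\mathrm{HSIC},\qquad \sigma^2=\mathbb E\big[16\,h_{1234}(h_{1567}-h_{5678})\big]. \tag{1}
$$
The estimates $\hat\xi=\mathrm{HSIC}_b$ and $\hat\sigma^2$ of [18] are the same expectations under the empirical law. Let $r^{(n)}$ be the $(1-\alpha)$-quantile of $n\hat\xi$ under independence, or an exact resampling threshold. Let $r$ be the $(1-\alpha)$-quantile of the limiting null law.

**Theorem 2** (Uniform bound; [18, Theorem 1]). *Assume (i)–(iii), let $c,\delta\in(0,1)$, and put*
$$
\Delta=\sqrt{\frac{\log(2/\delta)+(D_0+D_1)\log n}{n}}+\frac{L_kR_0+L_lR_1}{\sqrt n}.
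$$
*There is $C'=C'(\nu,\alpha)$ such that, once $n$ is large enough that $C'\Delta\le c^2$, with probability at least $1-\delta$,*
$$
\sup_{(\omega_0,\omega_1):\,\sigma\ge c}\left|\frac{\hat\xi-r^{(n)}/n}{\hat\sigma}-\frac{\xi-r/n}{\sigma}\right|\le\frac{C'\Delta}{c^3}.
$$

The proof is in *Appendix* E. Its covering argument is that of [12,18], run once for both estimates. The change is that Lemma 3 bounds the thresholds uniformly in the kernels, where [18] appeals to limit theory for U-statistics. Xu et al. [21] prove a related uniform bound and report an apparent gap in the proof given in the conference paper [17].

## 6. Conclusion

The error bounds for RCIT follow from a leave-one-out identity, two moment estimates and the classical central limit theorem. Like the original result, Theorem 1 concerns a fixed distribution and independent samples for the two stages. It does not cover reusing one sample for both.

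## Appendix A. Proof of Lemma 1

**Proof.** Put $t=n\lambda$ and take $n+1$ observations $x_i=f(z_i)+r_i$. Given the $z_i$, the $r_i$ are independent, centered and bounded by $M$. Let $G$ be the Gram matrix of the $z_i$. Ridge regression on all these points with penalty $t\|g\|_{\mathcal K}^2$ has fitted values $Ax$, where $A=G(G+tI)^{-1}$. Since $A^2\preceq A\preceq G/t$,
$$
\sum_jA_{ij}^2\le A_{ii}\le 1/t\le1/2 .
$$
Let $\mathbf f=(f(z_i))_i$. Comparing the ridge fit to the noiseless responses $\mathbf f$ with the candidate $g=f$ gives $\|A\mathbf f-\mathbf f\|^2\le t\|f\|_{\mathcal K}^2$.

Let $f_i$ be the fit with observation $i$ omitted, and put $d_i=f_i(z_i)-f(z_i)$. Each $d_i$ has the law of $\hat f(Z)-f(Z)$. If $x_i$ is replaced by $f_i(z_i)$, then $f_i$ minimizes the full objective, because it annuls the $i$-th term and minimizes the rest. Hence $f_i(z_i)=A_{ii}f_i(z_i)+\sum_{j\ne i}A_{ij}x_j$, that is,
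$$
(1-A_{ii})\,d_i=(A\mathbf f-\mathbf f)_i+\sum_{j\ne i}A_{ij}r_j .
$$
Therefore $\mathbb E[d_i^2\mid z_1,\dots,z_{n+1}]\le4\big((A\mathbf f-\mathbf f)_i^2+M^2/t\big)$. Averaging over $i$ and taking expectations proves the lemma. □

## Appendix B. Proofs of Lemmas 2–4

### B.1. Proof of Lemma 2

**Proof.** Condition on the draw $(\pi,\varepsilon)$ and put $w^2=\frac1m\sum_i\varepsilon_i^2$, so that $\sum_i|\varepsilon_i|\le mw$. Write $\bar a,\bar b$ for the sample means of the $a_i,b_i$. By (vii),
$$
\|\phi(r)-\phi(r')\|^2=k(r,r)-2k(r,r')+k(r',r')\le2C_0\|r-r'\| .
$$
So $\hat a_i$ is within $C\sqrt e$ of $a_i-\bar a$ in $L^2$, and likewise for $\hat b_i$. All these vectors have norm at most 2. Substituting $a_i-\bar a$ and $b_i-\bar b$ into $\hat S_j$ therefore changes it by at most $Cw\sqrt{me}$ in $L^2$. The resulting sum differs from $S_j$ by
$$
\frac1{\sqrt m}\Big[\Big(\sum_i\varepsilon_i\Big)\bar a\otimes\bar b-\bar a\otimes\sum_i\varepsilon_ib_i-\Big(\sum_i\varepsilon_ia_{\pi(i)}\Big)\otimes\bar b\Big]. \tag{2}
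$$
For real $c_i$ we have $\mathbb E\|\sum_ic_ia_i\|^4\le48(\sum_ic_i^2)^2$, because only terms whose four indices pair up survive the expansion. The same holds for the $b_i$. By the Cauchy–Schwarz inequality, each term in the bracket of (2) has $L^2$ norm at most $Cw$.

The total error is thus at most $Cw(\sqrt{me}+m^{-1/2})$. Square it and use $\mathbb Ew^2=1$. □

### B.2. Proof of Lemma 3

**Proof.** Note that $\mathrm{Tr}\,\mathbf K_c,\mathrm{Tr}\,\mathbf L_c\le m$. For the wild bootstrap, the conditional mean is $\frac1m\sum_i\|\hat a_i\|^2\|\hat b_i\|^2\le4$.

For permutations, the average of the permuted copies of $\mathbf K_c$ has constant diagonal, constant off-diagonal entries and zero row sums. It therefore equals $\frac{\mathrm{Tr}\,\mathbf K_c}{m-1}\mathbf H$, and the conditional mean is $\frac{\mathrm{Tr}\,\mathbf K_c\,\mathrm{Tr}\,\mathbf L_c}{m(m-1)}\le2$. □

### B.3. Proof of Lemma 4

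**Proof.** By Lemma 2, it suffices to treat $\|S_j\|^2$ in place of $T_j$. Choose orthonormal bases diagonalizing the covariance operators of $a_1$ and $b_1$, with eigenvalues $\gamma_u$ and $\beta_v$. Superscripts denote coordinates in these bases.

Condition on all the $a_i$ and all the draws. Under $\mathcal H_0$, the $b_i$ remain i.i.d. and centered. Any fixed finite family of coordinates $S_j^{uv}$, $j\le q$, is then a sum over $i$ of independent centered vectors. Their entries are bounded by $4\max_{j,i}|\varepsilon_{ji}|/\sqrt m$, which tends to 0 in probability because the multipliers have finite variance. The conditional covariance of $S_j^{uv}$ and $S_{j'}^{u'v'}$ is $\beta_v1_{\{v=v'\}}\Gamma$, where
$$
\Gamma=\frac1m\sum_i\varepsilon_{ji}\varepsilon_{j'i}\,a^u_{\pi_j(i)}\,a^{u'}_{\pi_{j'}(i)} .
$$

We claim that $\Gamma\to\gamma_u1_{\{u=u',\,j=j'\}}$ in probability. For the wild bootstrap, and for permutations with $j=j'$, this is the law of large numbers. In the remaining case, $\Gamma=\frac1m\sum_ia_i^ua_{\rho(i)}^{u'}$, where $\rho=\pi_{j'}\pi_j^{-1}$ is a uniform permutation. It has one fixed point on average, so fixed points contribute $\mathcal O(1/m)$ in $L^1$. Given $\rho$, the other terms are bounded and centered, and each shares an index with at most two others. Their contribution has second moment $\mathcal O(1/m)$, which proves the claim.

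By Sec. 3.3, every finite family of the $S_j^{uv}$ converges jointly to the corresponding $\sqrt{\gamma_u\beta_v}\,N_j^{uv}$, where the $N_j^{uv}$ are independent standard normal variables. For every $m$ we have $\mathbb E(S_j^{uv})^2=\gamma_u\beta_v$, and $\sum_{u,v}\gamma_u\beta_v=\mathbb E\|a_1\|^2\,\mathbb E\|b_1\|^2<\infty$. So the tails of $\sum_{u,v}(S_j^{uv})^2$ are small in $L^1$, uniformly in $m$. Hence
$$
\big(\|S_j\|^2\big)_{j\le q}\xrightarrow{d}\Big(\sum_{u,v}\gamma_u\beta_v\,(N_j^{uv})^2\Big)_{j\le q},
$$
and the limits are i.i.d.

Characteristic kernels have injective feature maps, and the residuals are not constant, so some $\gamma_u\beta_v$ is positive. Each limit is then a positive multiple of a $\chi_1^2$ variable plus an independent term, so it has no atoms. □

## Appendix C. Proof of Theorem 1

**Proof.** **The regression event.** Since $1<\ell\le2$, both $\lambda$ and $1/(n\lambda)$ are $\mathcal O(n^{-(\ell-1)/(\ell+p)})$. Lemma 1, summed over coordinates, gives
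$$
\mathbb Ee=\mathcal O\big(n^{-\frac{\ell-1}{2(\ell+p)}}\big)=o(1/m).
$$
Put $\delta_m=(m\,\mathbb Ee)^{1/2}\to0$. By Markov's inequality, $me\le\delta_m$ with probability at least $1-\delta_m$. Fix any sequence of fits with $me\le\delta_m$. It may be chosen nearly worst for each $m$, so the $o(1)$ terms below are uniform over this event.

**Moments of the $p$-value.** Let $\hat p=\mathbb P(T_1\ge T_0\mid\mathrm{data})$. Given the data, $T_1,T_2,\dots$ are i.i.d. Under $\mathcal H_0$, the limit in Lemma 4 has no ties, so for every $q\ge1$,
$$
\mathbb E\hat p^{\,q}=\mathbb P(T_1\ge T_0,\dots,T_q\ge T_0)\to\frac1{q+1}.
$$
These are the moments of the uniform law on $[0,1]$. Since $\hat p\in[0,1]$, it converges to that continuous law, and so
$$
\sup_{t\in[0,1]}|\mathbb P(\hat p\le t)-t|\to0. \tag{3}
$$

Under $\mathcal H_1$, the event $T_1\ge T_0$ implies
$$
\sqrt m\,\|\Theta\|\le\sqrt{T_1}+\|\hat S_0-S_0\|+\|S_0-\sqrt m\,\Theta\| .
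$$
Once $\delta_m\le1$, each term on the right has second moment at most $C$. For the first two terms, use Lemmas 3 and 2. For the third, the $a_i\otimes b_i$ are i.i.d. with mean $\Theta$ and norm at most 4. Markov's inequality gives
$$
\mathbb E\hat p=\mathbb P(T_1\ge T_0)\le\frac{C}{m\|\Theta\|^2}. \tag{4}
$$

**Exact threshold.** By the definition of a quantile, $T_0>\breve r$ implies $\hat p\le\alpha$, and $T_0\le\breve r$ implies $\hat p\ge\alpha$. The Type I error is at most $\alpha+o(1)$ by (3). The Type II error is at most $\mathbb E\hat p/\alpha$, and (4) applies.

**Monte Carlo threshold.** The test rejects exactly when $N=\#\{1\le j\le B:T_j\ge T_0\}$ is less than $s$. Given the data, $N$ is binomial with parameters $B$ and $\hat p$. Let $U_{(s)}$ be the $s$-th smallest of $B$ independent uniform variables on $[0,1]$, independent of the data. Under $\mathcal H_0$, (3) gives
$$
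\mathbb P(N<s)=\mathbb P(\hat p<U_{(s)})\le\mathbb EU_{(s)}+o(1)=\frac s{B+1}+o(1)\le\alpha+o(1).
$$
Under $\mathcal H_1$, we have $\mathbb P(N\ge s)\le B\,\mathbb E\hat p/s\le2\,\mathbb E\hat p/\alpha$, and (4) applies again. □

## Appendix D. Two remarks on the hypotheses

**Constant residuals must be excluded.** Let $X=Y=Z$ be uniform on $\{-1,1\}$, let $\kappa(z,z')=zz'$, and let $k,l$ be Gaussian. Then $\mathcal H_0$ and (iv)–(vii) hold, and both fitted residuals equal $\lambda z_i/(1+\lambda)$. Each of $\hat a_i,\hat b_i$ is $z_i-\bar z$ times a nonzero vector not depending on $i$. Up to a common positive factor, the $T_j$ are therefore the statistics of the pairs $(z_i,z_i)$ with linear kernels, for which $\|\Theta\|=1$. The derivation of (4), with $e=0$, shows that the test rejects with probability tending to one.

**The kernels may vary with $m$.** Suppose they are chosen independently of the test sample, are bounded by 1, and share the constant $C_0$. Lemmas 2 and 3 and inequality (4) are unaffected. For the Type I bound, suppose also that $\mathbb E\|a_1\|^2$ and $\mathbb E\|b_1\|^2$ stay bounded away from 0.

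By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which both kernels converge uniformly. Replace them by their limits in
$$
\|S_j\|^2=\frac1m\sum_{i,i'}\varepsilon_{ji}\varepsilon_{ji'}\langle a_{\pi_j(i)},a_{\pi_j(i')}\rangle\langle b_i,b_{i'}\rangle .
$$
Each product of inner products changes by $o(1)$ uniformly. Under $\mathcal H_0$, the changes for distinct pairs $i<i'$ are centered and uncorrelated, so $\|S_j\|^2$ changes by $o(1)$ in $L^1$. Lemma 4, and hence (3), holds along the further subsequence. Thus (3) holds along the whole sequence.

## Appendix E. Proof of Theorem 2

**Proof.** Here $C$ depends only on $\nu$ and $\alpha$.

**Thresholds.** The $(1-\alpha)$-quantile of a nonnegative variable is at most its mean divided by $\alpha$. By Lemma 3, the resampled statistic has conditional mean at most $4\nu^2$. Under independence, $n\hat\xi$ has the law of its permuted version, so its mean is also at most $4\nu^2$. By Fatou's lemma, the same holds for its limit law. Thus $0\le r,r^{(n)}\le4\nu^2/\alpha$ for all parameters.

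**Estimates.** Let $F$ be either integrand in (1), viewed as a function of eight observations. It is bounded by $C$ and is Lipschitz in $\omega_0,\omega_1$ with constants $CL_k,CL_l$. The corresponding estimate $V$ averages $F$ over all $n^8$ index tuples. A fraction at most $28/n$ of these tuples have a repeated index, so $|\mathbb EV-\mathbb EF|\le C/n$. A fraction at most $8/n$ contain a given index, so changing one observation moves $V$ by at most $C/n$. McDiarmid's inequality gives
$$
\mathbb P(|V-\mathbb EV|>t)\le2\exp(-nt^2/C).
$$
The parameter sets have nets of radii $R_0/\sqrt n$ and $R_1/\sqrt n$ whose product has at most $(3\sqrt n)^{D_0+D_1}$ points. A union bound and the Lipschitz property show that, with probability at least $1-\delta$,
$$
|\hat\xi-\xi|+|\hat\sigma^2-\sigma^2|\le C\Delta\quad\text{for all }(\omega_0,\omega_1).
$$

**Ratio.** On this event, for $C'$ large enough, $\sigma\ge c$ and $C'\Delta\le c^2$ imply $\hat\sigma\ge c/2$. The difference to be bounded is then at most
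$$
\frac{|\hat\xi-\xi|+|r^{(n)}-r|/n}{\hat\sigma}+\Big|\xi-\frac rn\Big|\,\frac{|\hat\sigma^2-\sigma^2|}{\sigma\hat\sigma(\sigma+\hat\sigma)}\le\frac{C'\Delta}{c^3}.\qquad\square
$$
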